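# Choosing the iterate in a relaxed hybrid projection scheme: sharp tolerance thresholds under a linear error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed hybrid scheme of Wei and Agarwal, the next iterate may be any point of the current projection set whose squared distance from the initial point is within $\lambda_n$ of the minimum. We ask how large $\lambda_n$ must be for a good choice to improve the rate of convergence. We work in Hilbert space, with exact resolvents and under a linear error bound. When the solution is unique, the critical order is $n^{-2}$. If $\liminf n^2\lambda_n$ exceeds an explicit constant, one rule, which uses no constants of the problem, makes the whole sequence converge linearly. If $n^2\lambda_n$ stays below a smaller constant and the space is infinite-dimensional, there is a non-expansive mapping for which every choice has error at least $c/n$ at every step. The same lower bound holds against each deterministic rule for some strongly monotone Lipschitz operator. Without uniqueness, for non-increasing tolerances and deterministic rules, the critical order for the best iterate in infinite dimension is $n^{-1}$.

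**Keywords:** Hybrid iterative scheme; Shrinking projection; Selection rule; Error bound; Linear convergence; Maximal monotone operator

## 1 Introduction

Let $H$ be a real Hilbert space, and let $P_C$ denote the metric projection onto a non-empty closed convex set $C$. A mapping $B:H\to H$ is *weakly relatively non-expansive* if $\mathrm{Fix}(B)\ne\emptyset$, if $\|Bx-v\|\le\|x-v\|$ for all $x\in H$ and $v\in\mathrm{Fix}(B)$, and if $x_n\to x$ and $x_n-Bx_n\to0$ imply $Bx=x$. Every non-expansive mapping with a fixed point is of this kind.

We are given maximal monotone operators $A_i$ and weakly relatively non-expansive mappings $B_i$, $i\in\mathbb N$, with
$$F:=\bigcap_i A_i^{-1}0\cap\bigcap_i\mathrm{Fix}(B_i)\neq\emptyset .$$
Let $\alpha_n,\beta_n\in[0,1)$ and $r_{n,i}>0$, and let $a_{n,i},b_i>0$ satisfy $\sum_ia_{n,i}=\sum_ib_i=1$. Put
$$Y_n=\alpha_nI+(1-\alpha_n)\sum_ia_{n,i}(I+r_{n,i}A_i)^{-1},\qquad Z_n=\beta_nI+(1-\beta_n)\sum_ib_iB_iY_n .$$

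Wei and Agarwal [1] introduced a hybrid scheme for approximating a point of $F$ in a Banach space. Its Hilbert space form [1, (3.7)], with the error terms set to zero, is
$$\begin{cases}x_1\in H,\quad U_1=H,\quad y_n=Y_nx_n,\quad z_n=Z_nx_n,\\ U_{n+1}=\{v\in U_n:\|v-y_n\|\le\|v-x_n\|,\\ \qquad\qquad\|v-z_n\|^2\le\beta_n\|v-x_n\|^2+(1-\beta_n)\|v-y_n\|^2\},\\ V_{n+1}=\{v\in U_{n+1}:\|x_1-v\|^2\le\|x_1-P_{U_{n+1}}x_1\|^2+\lambda_{n+1}\},\\ x_{n+1}\in V_{n+1},\end{cases}\tag{1.1}$$
where $0<\lambda_n\to0$. We call any sequence satisfying (1.1) *admissible*. A *selection rule* is a deterministic prescription of $x_{n+1}\in V_{n+1}$ in terms of the parameters and the record $(x_k,y_k,z_k)_{k\le n}$.

For one operator, the update of $U_n$ becomes
$$U_{n+1}=\{v\in U_n:\|v-Tx_n\|\le\|v-x_n\|\}.\tag{1.2}$$
Here $T=B$ if $A_i=0$, $B_i=B$ and $\beta_n=0$, while $T=(I+A)^{-1}$ if $A_i=A$, $B_i=I$, $r_{n,i}=1$ and $\alpha_n=\beta_n=0$.

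With the choice $x_{n+1}=P_{U_{n+1}}x_1$, (1.2) is the shrinking projection method of Takahashi, Takeuchi and Kubota [3], a descendant of Haugazeau's method [4]. Inexact choices were admitted by Kimura [5], and later in [2, 6, 7]. Those papers prove approximation or convergence results that hold whichever choice is made. Wei and Agarwal [1] asked whether the choice affects the rate, and observed numerically that it does for three sequences in a scalar example with $\lambda_n=1/n$.

For exact Haugazeau-type methods under a linear error bound, Pang [8] proved that $\mathrm{dist}(x_1,F)^2-\|x_n-x_1\|^2=O(1/n)$, and that the iterates converge at rate $O(n^{-1/2})$; see also [9]. He also gave examples in which the first estimate is attained. Linear rates under such bounds are classical for Fejér monotone methods [10], but the iterates of those methods need not lie in $V_n$.

The experiment in [1] suggests two questions. How fast does the *best* choice converge? How large must $\lambda_n$ be before choosing helps? We answer both under the following error bound. Write $p=P_Fx_1$ and $D=\|x_1-p\|$, and assume $D>0$. The bound requires $\sigma\in(0,1]$ such that, for all $n$,
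$$\max\{\|x-Y_nx\|,\|x-Z_nx\|\}\ge2\sigma\,\mathrm{dist}(x,F)\quad\text{whenever }\|x-x_1\|^2\le D^2+\lambda_n.\tag{1.3}$$

Our results are as follows.

1. If $F=\{p\}$ and $\liminf n^2\lambda_n>5\cdot10^7D^2\sigma^{-4}$, an explicit rule gives $x_n\to p$ linearly (Theorem 3.3).
2. If $H$ is infinite-dimensional and $\lambda_n\le cD^2n^{-2}$ for a small absolute constant $c$, there is a problem with $F=\{p\}$ satisfying (1.3) on which every admissible sequence has $\|x_n-p\|\ge cD/n$ (Theorem 3.5). So for $\lambda_n=n^{-\tau}$ in infinite dimension, linear convergence can be guaranteed exactly when $\tau<2$.
3. For general $F$ and non-increasing tolerances, there is a similar jump for selection rules at the order $n^{-1}$, with the error measured at the best iterate (Theorem 3.8).

Several ingredients come from earlier work. The recursion in Lemma 2.4 is that of [8, 9]. Projecting a temporary centre onto a localization set until a level is refuted is the idea of level bundle methods [11, 12]. Building an operator in response to an algorithm is the technique of Nemirovski and Yudin [13]. To our knowledge, the rule of Theorem 3.3, the construction of Lemma 3.4 and the two thresholds are new.

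## 2 Preliminaries

We use the notation
$$q_n=P_{U_n}x_1,\qquad d_n=\|x_1-q_n\|,\qquad\Delta_n=D^2-d_n^2,\qquad s_n=\mathrm{dist}(x_n,U_{n+1}).$$
A selection rule knows $s_n$ before it chooses $x_{n+1}$.

**Lemma 2.1** ([14]).

(1) *If $C$ is closed and convex and $v\in C$, then $\langle P_Cu-u,v-P_Cu\rangle\ge0$. Hence*
$$\|v-u\|^2\ge\|P_Cu-u\|^2+\|v-P_Cu\|^2 .$$

(2) (Kirszbraun) *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 2.2.** *For every admissible sequence, $U_n$ is an intersection of finitely many closed half-spaces and contains $F$. Hence $\{\Delta_n\}$ is non-negative and non-increasing. Moreover,*
$$\|v-q_n\|^2\le\|v-x_1\|^2-d_n^2\qquad(v\in U_n).\tag{2.1}$$
*If (1.3) holds, then $s_n\ge\sigma\,\mathrm{dist}(x_n,F)$.*

*Proof.* Both inequalities defining $U_{n+1}$ are affine in $v$. They hold for $v\in F$, because the resolvents and the $B_i$ do not increase the distance to $v$, and $\|\cdot\|^2$ is convex. Lemma 2.1(1) gives (2.1).

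If $v\in U_{n+1}$, both $y_n$ and $z_n$ are within $\|v-x_n\|$ of $v$. So $\max\{\|x_n-y_n\|,\|x_n-z_n\|\}\le2s_n$. Finally, (1.3) applies to $x_n$, since $\|x_n-x_1\|^2\le d_n^2+\lambda_n\le D^2+\lambda_n$. □

**Lemma 2.3.** *In each of the following cases $F=\{p\}$, and the inequality in (1.3) holds on all of $H$ for some $\sigma>0$.*

(1) *$A_1$ is strongly monotone, $\inf_nr_{n,1}>0$ and $\inf_n(1-\alpha_n)a_{n,1}>0$.*

(2) *$B_1$ is a strict contraction and $\sup_n\beta_n<1$.*

*Proof.* Uniqueness is clear. In case (1), if $\mu$ is the modulus of strong monotonicity, then
$$\|Y_nx-p\|\le\Bigl(1-(1-\alpha_n)a_{n,1}\frac{\mu r_{n,1}}{1+\mu r_{n,1}}\Bigr)\|x-p\|.$$
In case (2), if $k$ is the contraction constant, then $\|Z_nx-p\|\le(1-(1-\beta_n)b_1(1-k))\|x-p\|$. Now use the triangle inequality. □

**Lemma 2.4.** *Assume (1.3). If an admissible sequence has $x_n=P_{U_n}u$ for $k\le n<k+m$, then*
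$$\min_{k\le n<k+m}s_n\le\frac{4\,\mathrm{dist}(u,F)}{\sigma m}.$$

*Proof.* Let $\varrho=\mathrm{dist}(u,F)$, which we may assume positive, and let $\Gamma_n=\varrho^2-\mathrm{dist}(u,U_n)^2\ge0$. For $k\le n<k+m$, Lemmas 2.1 and 2.2 give
$$\Gamma_n-\Gamma_{n+1}\ge s_n^2,\qquad\Gamma_n\le2\varrho\,\mathrm{dist}(x_n,F)\le2\varrho s_n/\sigma .$$
Thus $\Gamma_{n+1}\le\Gamma_n-\sigma^2\Gamma_n^2/(4\varrho^2)$. Taking reciprocals gives $\Gamma_{k+i}\le4\varrho^2/(\sigma^2(i+1))$ for $0\le i\le m$. For $i=\lfloor m/2\rfloor$ we have $(m-i)\min s_n^2\le\Gamma_{k+i}$ and $(m-i)(i+1)\ge m^2/4$. The claim follows. □

## 3 Main results

We refer to two conditions:

(C₁) the error bound (1.3) holds;

(C₂) $F=\{p\}$.

Our first rule is built from the following procedure.

**Search with parameter $\ell$.** The search runs over consecutive indices $n\ge2$ for which $0<\ell\le\lambda_n$. It is divided into *rounds*. A round that starts at index $k$ fixes the ball
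$$K=\{v:\|v-x_1\|^2\le d_k^2+\ell\},$$
takes $x_k=P_{U_k\cap K}x_{k-1}$, and sets the *pivot* $j=k$. For $n=k+1,k+2,\dots$ it proceeds as follows.

- If $U_n\cap K=\emptyset$, the round is *complete*, and a new round starts at $n$.
- Otherwise take $x_n=P_{U_n\cap K}x_j$ and form $U_{n+1}$. If $s_n\le s_j/2$, replace the pivot $j$ by $n$.

These choices are admissible, because $d_k\le d_n$. By (2.1), all iterates of the round lie within $\sqrt\ell$ of $q_k$.

**Lemma 3.1.** *Assume (C₁) and (C₂). Suppose that $k,\dots,k+L-1$ belong to a round starting at $k$, and that the least value $s$ of $s_n$ over these indices is positive. Then*
$$L\le1+44\sigma^{-2}\log(1+\chi),\qquad\text{where }\chi=\sigma^2\ell/s^2 .$$

*Proof.* Let $k=j_0<\dots<j_r$ be the pivots among these indices, and put $j_{r+1}=k+L-1$. Fix $i\le r$, and write $j=j_i$, $j'=j_{i+1}$ and $R_n=\|x_n-x_j\|$.

For $j\le n\le j'$ we have $x_n=P_{U_n\cap K}x_j$. Also $\|x_n-p\|\le s_n/\sigma$, so
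$$R_n\le\min\{2\sqrt\ell,\ (s_n+s_j)/\sigma\}.$$
For $j\le n<j'$, Lemma 2.1(1) and the pivot rule give
$$R_{n+1}^2\ge R_n^2+s_n^2,\qquad s_n\ge s_j/2.\tag{3.1}$$

Suppose first that $i<r$. Then $s_{j'}\le s_j/2$, and hence
$$(j'-j)s_j^2/4\le R_{j'}^2\le\min\{4\ell,\ 9s_j^2/(4\sigma^2)\}.$$
Put $\chi_i=4^{i-r}\chi$. Since $s_j\ge2^{r-i}s$,
$$\sigma^2(j'-j)\le\min\{9,16\chi_i\}\le\frac{25\chi_i}{1+\chi_i}\le25\log\frac{1+4\chi_i}{1+\chi_i}.$$
The last step uses $\log(1+3t)\ge t$ on $[0,1]$. The logarithms telescope, so $j_r-j_0\le25\sigma^{-2}\log(1+\chi)$.

Now let $i=r$, and put $Q_n=s^2+\sigma^2R_n^2/9$. For $j\le n<j'$ we have $R_n\le3s_n/\sigma$, so $Q_n\le2s_n^2$. By (3.1), $Q_{n+1}\ge(1+\sigma^2/18)Q_n$. Since $Q_j=s^2$, $Q_{j'}\le s^2(1+\chi)$ and $\log(1+\sigma^2/18)\ge\sigma^2/19$, we obtain $j'-j\le19\sigma^{-2}\log(1+\chi)$. Adding the two estimates proves the lemma. □

**Lemma 3.2.** *Assume (C₁) and (C₂). If $\ell\le D^2$ and $\sigma^2m\sqrt\ell\ge1250D$, then a search of $m$ steps contains an index $n$ with*
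$$s_n\le\sigma\sqrt\ell\,e^{-\sigma^2m/400}.$$

*Proof.* We may assume that all the $s_n$ are positive. Call a round *ordinary* if it is complete and starts at an index $k$ with $\Delta_k\ge2\ell$.

Consider an ordinary round of length $L$, with $s$ and $\chi$ as in Lemma 3.1. Completeness means that $g:=\Delta_k-\Delta_{k+L}>\ell$. The iterates of the round satisfy
$$2D\|x_n-p\|\ge D^2-\|x_n-x_1\|^2\ge\Delta_k-\ell\ge\Delta_k/2 .$$
Hence $s\ge\sigma\Delta_k/(4D)$ and $\chi\le16D^2\ell/\Delta_k^2$. On the other hand, (2.1) gives
$$s\le\|x_{k+L-1}-q_k\|+\|q_k-q_{k+L}\|\le\sqrt\ell+\sqrt g\le2\sqrt g .$$
Therefore
$$1\le\min\Bigl\{\frac g\ell,\frac{4g}{s^2}\Bigr\}\le\frac g{\sigma^2\ell}\min\{1,4\chi\}\le\frac{5g}{\sigma^2\ell}\log(1+\chi).$$
Together with Lemma 3.1 and $g>\ell$, this yields
$$L\le\frac{49g}{\sigma^2\ell}\log(1+\chi)\le\frac{49}{\sigma^2\ell}\int_{\Delta_{k+L}}^{\Delta_k}\log\Bigl(1+\frac{16D^2\ell}{t^2}\Bigr)dt .$$
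The integral over $(0,\infty)$ equals $4\pi D\sqrt\ell$. So the ordinary rounds use at most $196\pi D/(\sigma^2\sqrt\ell)\le m/2$ steps in total.

A complete round lowers $\Delta$ by more than $\ell$. Hence at most two rounds start with $\Delta_k<2\ell$, and if any does, the last round is among them. Only the last round can be incomplete. Thus at most two rounds are not ordinary, and one of them has at least $m/4$ steps.

For that round, Lemma 3.1 and $\sigma^2m\ge1250$ give
$$\log(1+\chi)\ge(\sigma^2m-4)/176\ge\log2+\sigma^2m/200 .$$
So $\chi\ge e^{\sigma^2m/200}$, which is the assertion. □

Finding a point close to $p$ does not yet give a convergent rate for the whole sequence. The tolerance keeps shrinking, and $p$ drops out of $V_n$ unless $\Delta_n$ shrinks as well. The second half of the following rule reduces $\Delta_n$ while keeping the iterates close to $p$.

**Rule I.** For $m=1,2,4,\dots$, let $\ell_m=\frac12\min_{2m\le n<4m}\lambda_n$.

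- For $2m\le n<3m$, run a new search with parameter $\ell_m$.
- Let $j\in[2m,3m)$ be the first index minimizing $s_j$. Put $t=\min\{1,\sqrt{s_j}+2^{-m}\}$ and $u=(1-t)x_j+tx_1$.
- For $3m\le n<4m$, take $x_n=P_{V_n}u$.

The rule uses neither $\sigma$ nor $D$, and needs no operator evaluations beyond those in (1.1).

**Theorem 3.3.** *Assume (C₁) and (C₂), and let $\{x_n\}$ be generated by (1.1) with Rule I.*

(1) *If $\liminf n^2\lambda_n>5\cdot10^7D^2\sigma^{-4}$, then*
$$\limsup_{n\to\infty}\|x_n-p\|^{1/n}\le e^{-\sigma^2/4800}.$$

(2) *If $\{\lambda_n\}$ is non-increasing and $\sup n^2\lambda_n=\infty$, then*
$$\liminf_{n\to\infty}\|x_n-p\|^{1/n}\le e^{-\sigma^2/1200}.$$

*Proof.* We prove (1) in four steps. Throughout, $m$ is a large power of $2$ and $\eta=e^{-\sigma^2m/800}$. The constants in $O(\cdot)$ depend only on $D$ and $\sigma$.

*Step 1. The points $x_j$ and $u$ are exponentially close to $p$.*

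Since $5\cdot10^7=32\cdot1250^2$, the hypothesis and $\lambda_n\to0$ give
$$1250^2D^2\sigma^{-4}m^{-2}\le\ell_m\le D^2.\tag{3.2}$$
By Lemma 3.2,
$$\|x_j-p\|\le s_j/\sigma\le D\eta^2.\tag{3.3}$$
Hence $t=\sqrt{s_j}+2^{-m}=O(\eta)$ and $\|x_j-p\|/t\le\sqrt{s_j}/\sigma=O(\eta)$. Consequently,
$$\|u-p\|\le tD+\|x_j-p\|=t(D+O(\eta)).\tag{3.4}$$

*Step 2. For $3m\le n<4m$, we have $x_n=P_{U_n}u$ and $\|x_n-p\|=O(\eta)$.*

Since $p\in U_n$, we have $\|P_{U_n}u-p\|\le\|u-p\|=O(\eta)$. Also $\|x_j-x_1\|^2\le d_n^2+\ell_m$, by the construction of the search. Therefore
$$\|P_{U_n}u-x_1\|^2\le d_n^2+\ell_m+O(\eta)\le d_n^2+2\ell_m\le d_n^2+\lambda_n ,$$
where the middle inequality follows from (3.2). So $P_{U_n}u$ lies in $V_n$, and it equals $P_{V_n}u$.

*Step 3. $\Delta_{4m}\le\ell_{2m}$.*

By Lemma 2.4 and (3.4), some $n\in[3m,4m)$ satisfies
$$\|x_n-p\|\le\frac{4t(D+O(\eta))}{\sigma^2m}.$$
Put $w=(x_n-u)/t$. Then $\langle w,q_n-x_n\rangle\ge0$ by Lemma 2.1(1), so
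$$\begin{aligned}d_n^2&\ge2\langle w,q_n-x_1\rangle-\|w\|^2\ge2\langle w,x_n-x_1\rangle-\|w\|^2\\&=\|x_n-x_1\|^2-\|w-(x_n-x_1)\|^2 .\end{aligned}$$
Here $\|x_n-x_1\|^2=D^2+O(\eta)$. Moreover, $w-(x_n-x_1)=(1-t)(x_n-x_j)/t$, and by Step 1 this vector has norm at most $4D/(\sigma^2m)+O(\eta)$. Using (3.2) for $2m$, we conclude that
$$\Delta_{4m}\le\Delta_n\le16D^2\sigma^{-4}m^{-2}+O(\eta)\le\ell_{2m}.$$

*Step 4. The next search stays close to $p$.*

By Step 3, the ball $K$ of the round starting at $4m$ contains $p$. That round is therefore never completed. Each of its iterates is the projection of $x_{4m-1}$, or of an earlier iterate of the round, onto a convex set containing $p$. So $\|x_n-p\|\le\|x_{4m-1}-p\|$ for $4m\le n<6m$.

With Step 2, this gives $\|x_n-p\|=O(e^{-\sigma^2n/4800})$ for $3m\le n<6m$. These ranges cover all large $n$, which proves (1).

For (2), observe that $4m\le n<8m$ implies $m^2\ell_m\ge n^2\lambda_n/128$. So (3.2), and hence (3.3), holds for infinitely many $m$. Since $2m\le j<3m$, the assertion follows. □

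For the lower bound we construct half-spaces whose successive intersections approach the solution slowly. A pair of half-spaces acts as a floor. Three new half-spaces, tilted in a new plane, then replace it by a floor that is only slightly lower. Inequality (3.5) below will allow all these cuts to come from one operator.

**Lemma 3.4.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $H$ be infinite-dimensional and $\|e\|=1$. Then there are closed half-spaces $W_1,W_2,\dots$ with a common point such that the vectors*
$$q_1=e,\quad q_{n+1}=P_{W_1\cap\dots\cap W_n}e,\quad g_n=2(q_n-P_{W_n}q_n),\quad q_\infty=g_\infty=0$$
*satisfy $\|q_n\|\ge c_1/n$ for $n\in\mathbb N$ and, for distinct $n,m\in\mathbb N\cup\{\infty\}$,*
$$\langle g_n-g_m,q_n-q_m\rangle-\|g_n-g_m\|^2\ge c_1(\|q_n\|^2+\|q_m\|^2).\tag{3.5}$$

*Proof.* We choose, in this order, a small $\theta\in(0,1)$, a large $M\ge1$ and a large integer $N$. Put
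$$\kappa=\frac1{4\theta},\qquad h_1=(3/4)^N,\qquad\frac1{h_{j+1}}=\frac1{h_j}+M .$$
The constants in $O(\cdot)$ depend only on $\theta$. We take $N$ so large that $Mh_1$ is as small as needed in terms of $\theta$. In particular $Mh_1\le1$, so
$$Mh_j^2/2\le h_j-h_{j+1}\le Mh_j^2.\tag{3.6}$$

*Step 1. Definition of the half-spaces.*

In $\mathbb R^2$, let
$$\xi_1=(1,0),\quad\xi_2=(\tfrac9{10},\tfrac3{10}),\quad\xi_3=(\tfrac12,\tfrac12),$$
$$\omega_1=(1,-3),\quad\omega_2=(\tfrac53,-\tfrac53),\quad\omega_3=-\omega_1 .$$
Direct calculation gives
$$(\langle\omega_k,\xi_l\rangle)_{k,l}=\begin{pmatrix}1&0&-1\\5/3&1&0\\-1&0&1\end{pmatrix},\qquad\xi_{k+1}=\xi_1-\frac{\langle\omega_k,\xi_1\rangle}{\|\omega_k\|^2}\omega_k\quad(k=1,2).\tag{3.7}$$

Take mutually orthogonal planes $E_1,E_2,\dots$ in $e^\perp$, and let $\xi_{j,k},\omega_{j,k}$ be the images of these vectors under a linear isometry onto $E_j$. Define
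$$v_j=h_j(e+\kappa\xi_{j,1}),\qquad\nu_j=\frac{e-v_j}{1-h_j}=e-\frac{\kappa h_j}{1-h_j}\xi_{j,1},$$
$$w_{j,1}=e+\theta\omega_{j,1},\qquad w_{j,2}=e+\theta\omega_{j,2},\qquad w_{j,3}=2\nu_{j+1}-w_{j,1}=e+\theta\omega_{j,3}+O(h_j).$$
Identify the pair $(j,k)$, where $k\in\{1,2,3\}$, with the index $N+3(j-1)+k$. Let $W_n=\{v:\langle w_n,v\rangle\le\gamma_n\}$, with the following data.

| index $n$ | $w_n$ | $\gamma_n$ |
|---|---|---|
| $n<N$ | $e$ | $(3/4)^n$ |
| $N$ | $\nu_1$ | $\langle\nu_1,v_1\rangle=h_1+O(h_1^2)$ |
| $(j,1)$ | $w_{j,1}$ | $\langle w_{j,1},v_{j+1}\rangle=h_{j+1}$ |
| $(j,2)$ | $w_{j,2}$ | $h_j$ |
| $(j,3)$ | $w_{j,3}$ | $\langle w_{j,3},v_{j+1}\rangle=h_{j+1}+O(h_{j+1}^2)$ |

Every $W_n$ contains $0$, and $\langle w_n,e\rangle=1$. Clearly $q_n=(3/4)^{n-1}e$ for $n\le N$.

*Step 2. The remaining projections satisfy*
$$q_{j,k}=h_j(e+\kappa\xi_{j,k})+O(Mh_j^2).\tag{3.8}$$

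Fix $j$. The *supporting* half-spaces are $W_N$ if $j=1$, and $W_{j-1,1}$ and $W_{j-1,3}$ if $j\ge2$. All other half-spaces preceding $W_{j,1}$ are called *old*.

The boundaries of the supporting half-spaces pass through $v_j$, and the arithmetic mean of their normals is $\nu_j$. For $j\ge2$ these normals are $e\pm\theta\omega_{j-1,1}+O(h_j)$, so their Gram matrix has an inverse of norm $O(1)$. Let $X_j$ be the span of the supporting normals.

For $k=1,2$, the vector $w_{j,k}-\nu_j$ lies in $E_j$ and equals $\theta\omega_{j,k}+O(h_j)$. The supporting normals have $E_j$-components of size $O(h_j)$, and $\nu_j\in X_j$. Hence
$$\zeta_k:=w_{j,k}-P_{X_j}w_{j,k}=\theta\omega_{j,k}+O(h_j).$$

Put $\tilde q_1=v_j$. For $k=1,2$, put $\tilde q_{k+1}=v_j-t_k\zeta_k$, with $t_k$ chosen so that $\tilde q_{k+1}\in\partial W_{j,k}$. Explicitly,
$$t_k=\frac{h_j\langle\omega_k,\xi_1\rangle/4+h_j-\gamma_{j,k}}{\|\zeta_k\|^2},\qquad0\le h_j-\gamma_{j,k}\le Mh_j^2 .$$
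Thus $0<t_k=O(h_j)$. By (3.7), the points $\tilde q_k$ satisfy the estimate in (3.8). We show that $\tilde q_k=q_{j,k}$ by checking feasibility and optimality.

All three points lie on the boundaries of the supporting half-spaces, because $\zeta_k\perp X_j$. The normal $w$ of an old half-space is orthogonal to $E_j$, so $\langle w,v_j\rangle=h_j$ and $\langle w,\zeta_k\rangle=O(h_j)$. Hence there is $C\ge1$, depending only on $\theta$, such that
$$\langle w,\tilde q_k\rangle\le h_j+Ch_j^2 .$$
By the table, after enlarging $C$, the number $\gamma$ of an old half-space is either at least $4h_1/3$, or at least $h_i-Ch_i^2$ for some $i<j$.

Fix $M=4C$. In the second case, (3.6) gives $h_i-Ch_i^2\ge h_{i+1}+Ch_i^2\ge h_j+Ch_j^2$. In the first case, $4h_1/3\ge h_j+Ch_j^2$ because $Ch_1\le1/4$. So all three points lie in all old half-spaces. Finally,
$$\langle w_{j,1},\tilde q_3\rangle=\tfrac34h_j+O(Mh_j^2)<h_{j+1},$$
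so $\tilde q_3\in W_{j,1}$. This proves feasibility.

For optimality, note that $e-\tilde q_1=(1-h_j)\nu_j$, and that
$$e-\tilde q_{k+1}=t_kw_{j,k}+\bigl[(1-h_j)\nu_j-t_kP_{X_j}w_{j,k}\bigr].$$
The bracket lies in $X_j$ and equals $\nu_j+O(h_j)$, so it is a positive combination of the supporting normals. In each case, $e-\tilde q_k$ is a non-negative combination of outer normals of constraints active at $\tilde q_k$. Thus $\tilde q_k=q_{j,k}$.

*Step 3. Proof of (3.5).*

Define the triple $(\hat h_n,\hat\xi_n,\hat\omega_n)$ to be $((3/4)^{n-1},0,0)$ for $n\le N$, to be $(h_j,\xi_{j,k},\omega_{j,k})$ for $n=(j,k)$, and to be zero for $n=\infty$. By the table, (3.7) and (3.8), every finite $n$ satisfies
$$\langle w_n,q_n\rangle-\gamma_n=\hat h_n/4+O(Mh_1\hat h_n).$$
Therefore
$$q_n=\hat h_n(e+\kappa\hat\xi_n)+O(Mh_1\hat h_n),\qquad g_n=\frac{\hat h_n}2\cdot\frac{e+\theta\hat\omega_n}{1+\theta^2\|\hat\omega_n\|^2}+O(Mh_1\hat h_n).$$

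Let $n<m\le\infty$, and write $h=\hat h_n\ge h'=\hat h_m$. Since $\theta\kappa=1/4$, the left side of (3.5) equals
$$\tfrac14(h-h')^2+\tfrac18\langle h\hat\omega_n-h'\hat\omega_m,\ h\hat\xi_n-h'\hat\xi_m\rangle\tag{3.9}$$
up to an error of at most $C_0\theta^2h^2+O(Mh_1h^2)$, where $C_0$ is absolute.

If $n\le N$, then $h'\le3h/4$ and the inner product in (3.9) is non-negative. If $n>N$, then (3.7) and the orthogonality of the planes show that the inner product is at least $h^2+h'^2-\frac53hh'\ge h^2/6$. In both cases (3.9) is at least $h^2/64$.

Choose $\theta$ with $C_0\theta^2\le1/256$, then $M$ as in Step 2, and then $N$ large. The left side of (3.5) is then at least $h^2/128$. Since $\hat h_n/2\le\|q_n\|\le(2+\kappa)\hat h_n$ and $\inf_nn\hat h_n>0$, both assertions hold for a suitable $c_1$. □

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional, let $\|x_1\|=D>0$, and let $\lambda_n\le cD^2n^{-2}$ for $n\ge2$.*

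(1) *There is a non-expansive $B:H\to H$, with $B0=0$ and $\|x-Bx\|\ge c\|x\|$ on $H$, such that every admissible sequence for (1.2) with $T=B$ satisfies $\|x_n\|\ge cD/n$ for all $n$.*

(2) *For every selection rule there is a maximal monotone $A:H\to H$, which is $c$-strongly monotone and $c^{-1}$-Lipschitz with $A0=0$, such that the sequence generated with $T=(I+A)^{-1}$ satisfies $\|x_n\|\ge cD/n$ for all $n$.*

*In both cases (C₁) and (C₂) hold, with $p=0$ and an absolute constant $\sigma$.*

*Proof.* By scaling, assume that $D=1$. Apply Lemma 3.4 with $e=x_1$, and put $\mu=c_1/8$.

*Step 1. A partially defined mapping.*

By (3.5) with $m=\infty$, we have $c_1\|q_n\|\le\|g_n\|\le\|q_n\|$. Let $\Omega_n$ be the closed ball with centre $q_n$ and radius $\varepsilon\|q_n\|$, where $\varepsilon\le\mu^2/8$ is a small absolute constant. Let $\Omega_\infty=\{0\}$. Then $\Omega_n\cap W_n=\emptyset$ for finite $n$.

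On $\Omega_n$ define $G=2(I-P_{W_n})$, and put $G0=0$. Then $\|Gx-g_n\|\le2\varepsilon\|q_n\|$ on $\Omega_n$. Let $x\in\Omega_n$ and $x'\in\Omega_m$ with $n\ne m$. If $\varepsilon$ is small enough, (3.5) gives
$$\langle Gx-Gx',x-x'\rangle-\|Gx-Gx'\|^2\ge\tfrac{c_1}2(\|q_n\|^2+\|q_m\|^2)\ge\mu\|x-x'\|^2 .$$
In particular, the balls are disjoint and $G$ is well defined.

Put $T_0=I-G$ and $S_0=I-2G$. For points in different balls, the last inequality says that
$$\|S_0x-S_0x'\|^2\le(1-4\mu)\|x-x'\|^2.\tag{3.10}$$
On $\Omega_n$, the mapping $T_0$ is the reflection in the hyperplane $\partial W_n$.

*Step 2. No choice of iterates changes the sets $U_n$.*

Take $c\le(\varepsilon c_1)^2$, and run (1.2) with $T_0$. Suppose that $U_n=W_1\cap\dots\cap W_{n-1}$. By (2.1),
$$\|x_n-q_n\|\le\sqrt c/n\le\varepsilon\|q_n\|,$$
so $x_n\in\Omega_n$. Then $\{v:\|v-T_0x_n\|\le\|v-x_n\|\}=W_n$. By induction, $x_n\in\Omega_n$ for all $n$. Hence $\|x_n\|\ge(1-\varepsilon)c_1/n\ge c/n$.

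*Step 3. Proof of (2).*

Let $\{x_n\}$ be the sequence that the given rule produces in Step 2. By (3.10) and Lemma 2.1(2), the restriction of $S_0$ to $\{0,x_1,x_2,\dots\}$ extends to a $\sqrt{1-4\mu}$-Lipschitz mapping $S$ on $H$. Then $T=(I+S)/2$ is a bijection, by Banach's fixed point theorem.

Put $A=T^{-1}-I$. For $v=Tx$ and $v'=Tx'$ we have $Av=(x-Sx)/2$, and
$$\langle Av-Av',v-v'\rangle=\tfrac14\bigl(\|x-x'\|^2-\|Sx-Sx'\|^2\bigr)\ge\mu\|x-x'\|^2 .$$
Both $\|v-v'\|$ and $\|Av-Av'\|$ are at most $\|x-x'\|$. So $A$ is $\mu$-strongly monotone and $\mu^{-1}$-Lipschitz. It is maximal because $I+A$ is onto. Since $Tx_n=T_0x_n$ for all $n$, the rule produces the same sequence for $A$. Lemma 2.3 gives (C₁) and (C₂).

*Step 4. Proof of (1).*

Extend the restriction of $S_0$ to $\{0,q_1,q_2,\dots\}$ in the same way, obtaining $\hat S$. Then $\hat T=(I+\hat S)/2$ is $(1-\mu)$-Lipschitz, fixes $0$, and agrees with $T_0$ at every $q_n$. Let
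$$\Omega'=\{x:\|x-q_n\|\ge\mu\|q_n\|/4\ \text{ for all }n\in\mathbb N\}.$$
Define $B=\hat T$ on $\Omega'$ and $B=T_0$ on $\bigcup_{n\in\mathbb N}\Omega_n$. This mapping is non-expansive on each of the two sets. For $x\in\Omega_n$ and $x'\in\Omega'$, the bound $\varepsilon\le\mu^2/8$ gives
$$\|Bx-Bx'\|\le\varepsilon\|q_n\|+(1-\mu)\|q_n-x'\|\le\|q_n-x'\|-\varepsilon\|q_n\|\le\|x-x'\| .$$
So $B$ extends to a non-expansive mapping on $H$, and $B0=0$.

On $\Omega'$ we have $\|x-Bx\|\ge\mu\|x\|$. Any other $x$ is within $\mu\|q_n\|/4$ of some $q_n$, and then
$$\|x-Bx\|\ge\|q_n-Bq_n\|-2\|x-q_n\|\ge\mu\|q_n\|/2\ge\mu\|x\|/4 .$$
Since $c\le\mu/4$, the required bound holds on $H$. Step 2 applies to every admissible sequence for $B$. □

**Corollary 3.6.** *Let $H$ be infinite-dimensional and let $\{\lambda_n\}$ be non-increasing.*

(1) *If $\sup n^2\lambda_n=\infty$, then Rule I gives $\liminf\|x_n-p\|^{1/n}<1$ for every problem satisfying (C₁) and (C₂).*

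(2) *If $\sup n^2\lambda_n<\infty$, then there are such a problem and an initial point for which every admissible sequence has $\inf_nn\|x_n-p\|>0$.*

*For $\lambda_n=n^{-\tau}$ with $\tau>0$, some rule gives linear convergence on all such problems if and only if $\tau<2$.*

*Proof.* Apply Theorem 3.3, and apply Theorem 3.5(1) with $D$ sufficiently large. □

**Remark 3.7.** The order $1/n$ in Theorem 3.5 is exact for the best iterate. Indeed, by Lemma 2.4, the choice $x_n=q_n$ gives $\min_{k\le n}\|x_k-p\|\le4D/(\sigma^2n)$ under (C₁) and (C₂).

In Theorem 3.5(1) the operator is fixed in advance, so even complete knowledge of it does not help in choosing the iterates. The theorem also covers the exact shrinking projection method, which retains all earlier half-spaces.

We now drop (C₂).

**Rule II.** For $m=1,2,4,\dots$, take $x_n=q_n$ for $2m\le n<3m$, and let $j$ be the first of these indices minimizing $s_j$. Then take $x_{3m}=P_{V_{3m}}x_j$, and $x_n=P_{V_n}x_{n-1}$ for $3m<n<4m$.

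**Theorem 3.8.**

(1) *Assume (C₁). If $\{\lambda_n\}$ is non-increasing and $\sup n\lambda_n=\infty$, then Rule II gives*
$$\liminf_{n\to\infty}\mathrm{dist}(x_n,F)^{1/n}\le e^{-\sigma^2/8}.$$

(2) *Let $H$ be infinite-dimensional, let $\|x_1\|=D>0$, and let $\lambda_n\le D^2/(2n)$ for $n\ge2$. For every selection rule there is a non-expansive $B:H\to H$ such that $F=\mathrm{Fix}(B)$ satisfies $P_Fx_1=0$ and $\|x-Bx\|\ge\mathrm{dist}(x,F)$ on $H$, and such that the sequence generated by (1.2) with $T=B$ has*
$$\mathrm{dist}(x_n,F)\ge\frac D{4n}\quad\text{for all }n .$$

*Proof.* (1) There are infinitely many powers $m$ of $2$ such that $m\ge8\sigma^{-2}$ and $\lambda_n\ge24D^2/(\sigma^2m)$ for $2m\le n<4m$. Fix one of them. By Lemma 2.4,
$$\delta:=\mathrm{dist}(x_j,F)\le4D/(\sigma^2m)\le D/2 .$$
Successive projections of $x_j$ onto the sets $U_n$ stay within $\delta$ of $P_Fx_j$, and hence within $2\delta$ of $x_j=q_j$. Their squared distance from $x_1$ is at most
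$$(d_j+2\delta)^2\le d_n^2+6D\delta\le d_n^2+\lambda_n .$$
By induction, they are therefore the iterates of Rule II for $3m\le n<4m$. By Lemmas 2.1(1) and 2.2, each projection multiplies the squared distance to $F$ by at most $1-\sigma^2$. Thus $\mathrm{dist}(x_{4m-1},F)\le De^{-\sigma^2m/2}$, which proves (1).

(2) Assume that $D=1$, and write $e=x_1$. For an orthonormal sequence $\{f_i\}$ in $e^\perp$, put
$$W_i=\{v:\langle e+f_i,v\rangle\le0\},\qquad\rho_i=2P_{W_i}-I .$$
Write $x=he-\sum_iu_if_i+x^\perp$, where $x^\perp$ is orthogonal to $e$ and to all $f_i$. The non-expansive mapping $\rho_i$ exchanges the coordinates $h$ and $u_i$ if $h>u_i$, and fixes $x$ otherwise.

The sequence $\rho_k\cdots\rho_1x$ has constant norm and converges coordinatewise. So it has a weak limit $Bx$, and $B$ is non-expansive by weak lower semicontinuity of the norm. The mapping $B$ fixes every point of $F:=\bigcap_iW_i$. Put
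$$\psi=h-\min\{h,\inf_iu_i\}.$$
Then $\langle x-Bx,e\rangle=\psi$ and $x-\psi e\in F$. Hence $\|x-Bx\|\ge\mathrm{dist}(x,F)$ and $\mathrm{Fix}(B)=F$. Since $u_i\to0$, we have $0\in F\subset\{v:\langle e,v\rangle\le0\}$, and so $P_Fe=0$.

We choose the $f_i$ while the rule runs. Once $x_n$ has been selected, take a unit vector $f_n$ orthogonal to $e$, to $f_1,\dots,f_{n-1}$ and to $x_1,\dots,x_n$.

Suppose inductively that $U_n=W_1\cap\dots\cap W_{n-1}$. This set contains $(e-f_1-\dots-f_{n-1})/n$, so $d_n^2\le1-1/n$. Hence $\|x_n-e\|^2\le1-1/(2n)$, and
$$h=\langle x_n,e\rangle\ge1/(4n).$$
The coordinates of $x_n$ satisfy $u_i\ge h$ for $i<n$, and $u_i=0$ for $i\ge n$, however the later $f_i$ are chosen. Thus $Bx_n=\rho_nx_n$, which is determined at step $n$, and $U_{n+1}=U_n\cap W_n$. This closes the induction. Finally, $\mathrm{dist}(x_n,F)\ge h\ge1/(4n)$. □

**Remark 3.9.** The example in [1] has $Ax=2x$, $B=I$, $\alpha_n=0$, $r_n=2^{n-1}$ and $\lambda_n=1/n$. With the error terms set to zero, it satisfies (C₁) and (C₂) with $\sigma=1/3$, in any Hilbert space. Rule I therefore converges linearly on it.

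In infinite dimension, a bad choice is much slower. Let $f$ be a unit vector orthogonal to $q_n-x_1$, to $q_n-p$ and to the finitely many normals defining $U_n$. Then $q_n+\sqrt{\lambda_n}f$ lies in $V_n$, and its distance from $p$ is at least $\sqrt{\lambda_n}$. So for $\lambda_n=1/n$, the choice of iterate alone makes the difference between an error of at least $n^{-1/2}$ and linear convergence.

**Remark 3.10.** The thresholds are sharp in order, and the constants have not been optimized. Theorem 3.8(1) concerns a subsequence; it does not assert linear convergence of the whole sequence to $P_Fx_1$. The best selection rule in the absence of an error bound, or in a general Banach space, is not determined here.
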